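# Asymptotic properties of a stochastic EM algorithm using one MCMC sweep per iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Stochastic EM algorithm (SEM) when exact simulation of the missing data is replaced by one sweep of a Markov chain sampler. The missing data may be dependent, and sit on the $N$ sites of a graph of polynomial growth. The complete loglikelihood is assumed to be strongly concave in mean and to be a sum of smooth local terms, with derivatives bounded in the missing data. EM is assumed to have a single fixed point, interior and nondegenerate, in a compact convex parameter set. The sweep is local and Lipschitz in the parameter, and when the parameter is frozen it forgets its starting point at an exponential rate independent of $N$. This rate may be arbitrarily slow, and the sweep need not be reversible.

We prove that after $O(\log N)$ iterations, from any starting point, the iterates are asymptotically Gaussian at the scale $N^{-1/2}$ and their mean is within $O(1/N)$ of the maximum likelihood estimate. The average of a diverging number of them is asymptotically equivalent to that estimate. Their variance is explicit and obeys a sharp bound that does not depend on the sampler. We verify the forgetting assumption for even/odd Gibbs sweeps on finite hidden Markov chains with positive transitions and on subcritical ferromagnetic hidden Ising fields.

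**Keywords:** *Stochastic EM; Gibbs Sampler; Dependent Missing Data; Stationary Distribution; Asymptotic Efficiency.*

## 1 Introduction

This article describes the large-sample behavior of SEM when the missing data are dependent and are never drawn from their exact conditional distribution.

SEM (Celeux and Diebolt, 1985) alternates a draw of the missing data given the current parameter with a maximization of the completed likelihood. Diebolt and Celeux (1992) asked three questions about the resulting chain $\{\theta^{(m)}\}$ in its stationary regime.

1. Is its mean a consistent estimator?
2. How far is this mean from the maximum likelihood (ML) estimate $\theta_N$?
3. Are its fluctuations around $\theta_N$ asymptotically Gaussian?

For one mixing proportion, they answered (1) and (3), obtained a bound $o(N^{-1/2})$ in (2), and conjectured similar results for general incomplete data. Nielsen (2000) treated regular models with independent observations, under a tightness condition. Both works require exact simulation. Kim (2026) allows approximate simulation, provided that its accuracy grows with the sample size.

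When exact simulation is unavailable, it is customary to move the previous imputation by a few Gibbs or Metropolis steps and to maximize at once (e.g., Keribin *et al.*, 2015; Zhang, Chen and Liu, 2020). The usual convergence theorems for EM with MCMC do not cover this practice. They fix the sample and give the sampler time to catch up with the parameter, either through decreasing step sizes (Younes, 1989; Kuhn and Lavielle, 2004) or through longer and longer runs (Fort and Moulines, 2003). Related bounds exist for Langevin particle methods with small steps (Caprio *et al.*, 2025) and for Bayesian Metropolis-within-Gibbs samplers, whose invariant law is known (Ascolani, Roberts and Zanella, 2024).

With one sweep and a full maximization, the sampler never catches up. The sequence $\{\theta^{(m)}\}$ is in general not Markovian, and the invariant law is unknown. To our knowledge, Problems (1)-(3) have not been solved for this algorithm, even with independent observations.

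In Section 2, we present the model, the algorithm and the assumptions.

Section 3 contains our main result, Theorem 1, which answers the three problems under these assumptions. The answer to (2) is $O(1/N)$, and this order is attained. After $O(\log N)$ iterations, $N^{1/2}(\theta^{(m)}-\theta_N)$ is close in distribution to the stationary solution of

$$J_cX^{(m)}=\sum_{l\ge0}(\Gamma_l-\Gamma_{l+1})X^{(m-l-1)}+\xi^{(m)}.\tag{1.1}$$

Here $J_c$ is the complete information, $\Gamma_l$ is the lag-$l$ autocovariance of the normalized complete score along the sampler frozen at $\theta_N$, and $\{\xi^{(m)}\}$ is a centered Gaussian sequence with these autocovariances. The central fact is that (1.1) is stable for *every* admissible sampler. No condition links the speed of the sampler to the amount of missing information.

Section 4 verifies the assumptions on the sampler in several models and deduces asymptotic efficiency for Gaussian hidden Markov chains. It also shows that, for a given number of sweeps, one sweep per iteration minimizes the leading Monte Carlo error.

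The proof borrows the free energy of Neal and Hinton (1998), a fluctuation-dissipation relation of the kind used in statistical physics (Kubo, 1966), and the positive-real criterion of control theory. Deriving time-uniform estimates from linearized stability is also a known strategy for mean-field diffusions (Delarue and Tse, 2021).

## 2 Preliminary results

### 2.1 The incomplete data problem

We work conditionally on the observed data, which are omitted from the notation. The assumptions involve fixed positive constants $d,s,\kappa,c_0,C_0$ and $\rho_0<1$. Everything else may depend on $N\geq2$ and on the data. The letters $c$, $C$ and $\rho<1$ denote constants depending only on the fixed ones, and may change from line to line. In bounds on $L^p$ norms $\|\cdot\|_p$, $C$ may also depend on $p$, but $\rho$ does not. We write $\langle r\rangle$ for any factor of the form $C(1+r)^C$, and $\nu F$ for $\int F\,d\nu$.

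The missing data are $z=(z_1,\dots,z_N)$, each $z_i$ taking values in a standard Borel space. The indices are the sites of a graph, not necessarily connected, with balls $B(i,r)$. The parameter ranges over a compact convex set $G\subset\mathbb R^d$ of diameter at most $C_0$. With $\ell(\theta,z)$ the complete loglikelihood, put

$$L(\theta)=\log\int e^{\ell(\theta,z)}\mu(dz),\qquad k_\theta(dz)=e^{\ell(\theta,z)-L(\theta)}\mu(dz),\qquad S_\theta=N^{-1/2}\nabla\ell(\theta,\cdot).$$

These are the observed loglikelihood, assumed finite, the conditional law of the missing data, and the normalized complete score.

**(H1)** For $r\ge1$, $|B(i,r)|\le C_0r^\kappa$. Moreover $\ell=\sum_i\varphi_i$, where $\varphi_i(\theta,z)$ depends on $z$ only through $B(i,1)$ and is $C^3$ in $\theta$. Its derivatives of orders 1, 2 and 3 are bounded by $b_i$, uniformly in $\theta\in G$ and $z$, and $N^{-1}\sum_ib_i^4\le C_0$.

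The weights $b_i$ allow for unbounded observations.

### 2.2 The one-sweep SEM algorithm

Start from any $(\theta^{(0)},z^{(0)})$ with $\theta^{(0)}\in G$, and iterate as follows.

*S-step:* draw $z^{(m+1)}$ from $P_{\theta^{(m)}}(z^{(m)},\cdot)$.

*M-step:* let $\theta^{(m+1)}$ maximize $\ell(\cdot,z^{(m+1)})$ over $G$, ties being broken by a fixed measurable rule.

The kernel $P_\theta$ is called the sweep. We write $\operatorname{osc}f=\sup f-\inf f$ and assume the following.

**(H2)** $k_\theta P_\theta=k_\theta$. The sweep consists of $s$ rounds. In each round, the new coordinates are drawn independently given the current configuration. The law of the new $z_i$ depends only on the coordinates in $B(i,1)$, and is $b_i$-Lipschitz in $\theta$ for the total variation distance.

**(H3)** If $f$ is bounded and depends only on a ball of radius $r\ge1$, then

$$\operatorname{osc}(P_\theta^lf)\le C_0r^\kappa\rho_0^l\operatorname{osc}f\qquad(\theta\in G,\ l\ge0).\tag{2.1}$$

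In addition, either (a) $\mathrm{KL}(P_\theta(z,\cdot)\,|\,k_\theta)\le C_0N$ for all $z,\theta$, or (b) the bound (2.1) also holds for all products $P_{\theta_1}\cdots P_{\theta_l}$.

**(H4)** For all $z,\theta'$, the Hessian of $\theta\mapsto\int\ell(\theta,z')P_{\theta'}(z,dz')$ is at most $-c_0NI$ on $G$.

A round may leave coordinates unchanged. Thus (H2) accommodates Gibbs, Metropolis and nonreversible updates performed one color class at a time.

### 2.3 The EM algorithm

By (H4) and invariance, $\theta'\mapsto k_\theta\ell(\theta',\cdot)$ is strongly concave. Its maximizer $T_N(\theta)$ over $G$ defines the EM operator. Let $\theta_N$ maximize $L$ over $G$.

**(H5)** $G$ contains the ball of center $\theta_N$ and radius $c_0$, and $|T_N(\theta)-\theta|\ge c_0|\theta-\theta_N|$ on $G$.

This is a quantitative form of the single fixed point condition in Remark 3.6 of Diebolt and Celeux (1992). We drop the index $\theta_N$ from $P$, $k$ and $S$, so that $kS=N^{-1/2}\nabla L(\theta_N)=0$. Put

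$$J_c=-N^{-1}k\nabla^2\ell(\theta_N,\cdot),\qquad J_{obs}=-N^{-1}\nabla^2L(\theta_N),\qquad\Gamma_l=k\{(P^lS)S^\top\}.$$

Differentiating $L$ twice gives $J_c=J_{obs}+\Gamma_0$.

**Lemma 2.1** *Assume (H1)-(H4).*

*(i) (H5) implies $J_{obs}\ge cI$.*

*(ii) If $-\nabla^2L\ge c_0NI$ on $G$ and $\theta_N$ is at distance at least $c_0$ from the boundary, then (H5) holds, possibly with a smaller constant.*

*(iii) Suppose that $\nabla^2Q\le-c_0NI$ on $G$, that $Q'$ is $C^1$, and that $\vartheta,\vartheta'$ maximize $Q,Q'$ over $G$. Then $c_0N|\vartheta'-\vartheta|\le\sup_G|\nabla Q'-\nabla Q|$.*

### 2.4 Local sums

A *local sum of range $r$* is a function given as $F=\sum_if_i$, where $f_i$ is bounded and depends only on $B(i,r)$. For $q=2,4$, put

$$|F|_q=N^{1/2}\Big\{N^{-1}\sum_i(\operatorname{osc}f_i)^q\Big\}^{1/q}.$$

Linear operations act on each term, and vectors are treated coordinatewise. Note that $|F|_2\le|F|_4$ and $\operatorname{osc}F\le N^{1/2}|F|_2$. By (H1), $|S_\theta|_4\le C$ and $|S_\theta-S_{\theta'}|_4\le C|\theta-\theta'|$.

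In the next two lemmas, (H1)-(H3) are assumed and $F,F',F''$ are local sums of range $r$.

**Lemma 2.2** *(i) $P_\theta^lF$ has range $r+sl$, and $|P^l_\theta F|_q\le\langle r\rangle\rho_0^l|F|_q$.*

*(ii) $(P_\theta-P_{\theta'})F$ has range $r+s$, and*

$$\sup|(P_\theta-P_{\theta'})F|\le\langle r\rangle N^{1/2}|\theta-\theta'||F|_2,\qquad|(P_\theta-P_{\theta'})F|_2\le\langle r\rangle|\theta-\theta'||F|_4.$$

*(iii) If $z'$ has law $P_\theta(z,\cdot)$, then $\Delta=F(z')-P_\theta F(z)$ satisfies $\|\Delta\|_p\le\langle r\rangle|F|_2$ for every $p<\infty$.*

*(iv) Let $K_\theta(F,F')(z)$ be the covariance of $F$ and $F'$ under $P_\theta(z,\cdot)$. It is a local sum of range $3r+3s$, and*

$$|K_\theta(F,F')|_2\le\langle r\rangle N^{-1/2}|F|_4|F'|_4,\qquad\sup|(K_\theta-K_{\theta'})(F,F')|\le\langle r\rangle|\theta-\theta'||F|_4|F'|_4.$$

*(v) For real $F$, $|Ee^{\mathrm i\Delta}-e^{-K_\theta(F,F)(z)/2}|\le\langle r\rangle N^{-1/2}(|F|_4^2+|F|_4^3)$.*

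**Lemma 2.3** *(i) Under $k_\theta$, $|\operatorname{Cov}(F,F')|\le\langle r\rangle|F|_2|F'|_2$, and the third centered moment of $(F,F',F'')$ is bounded by $\langle r\rangle N^{-1/2}|F|_4|F'|_4|F''|_4$.*

*(ii) With $h=N^{1/2}(\theta'-\theta)$, we have $|k_{\theta'}F-k_\theta F|\le\langle r\rangle|F|_2|h|$ and*

$$|k_{\theta'}F-k_\theta F-\operatorname{Cov}_{k_\theta}(F,S_\theta)h|\le\langle r\rangle N^{-1/2}|F|_4|h|^2.$$

*(iii) The third derivatives of $L$ are bounded by $CN$ on $G$.*

The proofs of Lemmas 2.1-2.3 are in the Appendix.

## 3 Main results

### 3.1 Theorem 1

Put $Y^{(m)}=N^{1/2}(\theta^{(m)}-\theta_N)$ and $\Gamma(w)=\sum_{l\ge0}\Gamma_lw^l$. The characteristic matrix of (1.1) is

$$D(w)=J_c-\sum_{l\ge0}(\Gamma_l-\Gamma_{l+1})w^{l+1}=J_{obs}+(1-w)\Gamma(w).\tag{3.1}$$

Let $\Sigma(w)=\Gamma(w)+\Gamma(w)^*-\Gamma_0$. On $|w|=1$, this is the spectral density of $S$ along the stationary chain with kernel $P$. In particular, $\Sigma(1)$ is its long-run variance.

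**Theorem 1** *Suppose that (H1)-(H5) hold. There is an integer $m_N\le C\log N$ such that the following assertions are true for every initial distribution.*

*(i) $D(w)$ is invertible for $|w|\le1$, and $D(w)^{-1}=\sum_{j\ge0}g_jw^j$ with $|g_j|\le C\rho^j$. The stationary solution $X^{(m)}=\sum_jg_j\xi^{(m-j)}$ of (1.1) has variance*

$$V=J_{obs}^{-1}-\sum_{j\ge0}g_jJ_cg_j^\top\ \le\ J_{obs}^{-1}-J_c^{-1}.\tag{3.2}$$

*(ii) For all $m\ge0$ and $p<\infty$,*

$$\|\theta^{(m)}-\theta_N\|_p\le C(\rho^m+N^{-1/2}),\qquad|E\theta^{(m)}-\theta_N|\le C(\rho^m+N^{-1}).\tag{3.3}$$

*(iii) For $m\ge m_N$, $|\operatorname{Var}Y^{(m)}-V|\le CN^{-1/2}$. For any $t_0,\dots,t_a\in\mathbb R^d$,*

$$\Big|E\exp\Big(\mathrm i\sum_jt_j\cdot Y^{(m+j)}\Big)-E\exp\Big(\mathrm i\sum_jt_j\cdot X^{(j)}\Big)\Big|\le C'N^{-1/2},\tag{3.4}$$

*where $C'$ also depends on $a$ and the $t_j$.*

*(iv) For every $M\ge1$, the average $\bar\theta=M^{-1}\sum_{j=1}^M\theta^{(m_N+j)}$ satisfies*

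$$N\,E(\bar\theta-\theta_N)(\bar\theta-\theta_N)^\top=\frac1MJ_{obs}^{-1}\Sigma(1)J_{obs}^{-1}+O\Big(\frac1{M^2}+\frac1{\sqrt{MN}}+\frac1N\Big).\tag{3.5}$$

**Remark 3.1** Since the initial distribution is arbitrary, the theorem applies to every stationary distribution of the algorithm. The mean of such a distribution is $\theta_N+O(1/N)$, so it is consistent whenever $\theta_N$ is. For Gibbs sweeps on a finite space with positive conditional probabilities, the stationary distribution exists and is unique.

**Remark 3.2** By (3.5), $N^{1/2}(\bar\theta-\theta_N)\to0$ in $L^2$ as soon as $N$ and $M$ tend to infinity. Taking $M$ of order $\log N$, the ML estimate is reproduced to first order with $O(N\log N)$ site updates and $O(\log N)$ complete-data maximizations.

**Remark 3.3** Consider the mixing proportion model of Diebolt and Celeux, and redraw each label with probability $1-a$. Then $\Gamma_l=a^l\Gamma_0$. With $\lambda=\Gamma_0/J_c$, formula (3.2) gives

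$$V=J_{obs}^{-1}\,\frac{\lambda(1+a)}{1+\lambda+(1-\lambda)a}.$$

The case $a=0$ is their variance. As $a\to1$, $V$ tends to $J_{obs}^{-1}-J_c^{-1}$, so the bound in (3.2) is sharp. Their inequality $V<(2J_{obs})^{-1}$ therefore fails for slow sweeps when $\lambda>1/2$.

**Remark 3.4** In the same model with $a=0$, stationarity and (3.3) give $E\theta^{(m)}=ET_N(\theta^{(m)})+O(N^{-2})$. A Taylor expansion yields

$$(1-\lambda)(E\theta^{(m)}-\theta_N)=\frac{T_N''(\theta_N)V}{2N}+O(N^{-3/2}).$$

The order $1/N$ is thus attained whenever $T_N''(\theta_N)V$ stays away from zero.

**Remark 3.5** By Lemmas 2.1(ii) and 2.3(iii), (H5) holds when $G$ is a small ball of fixed radius around a local maximum at which the information is bounded below. The theorem does not describe the competition between several maxima. Nor does it cover dense dependence, as in block models, or scores that are unbounded in the missing data. The M-step is supposed exact.

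### 3.2 Proof of Theorem 1

In Part I, we prove that (1.1) is stable (Step 1) and compute the response of the sampler to a change of parameter (Step 2). We then write the algorithm as (1.1) with a quadratic remainder (Step 3). The free energy brings the algorithm close to $\theta_N$ (Step 4), where the remainder can be absorbed (Step 5). Part II gives the Gaussian approximation.

**PART I**

**Step 1** We prove (i). Lemmas 2.2(i) and 2.3(i) give $|\Gamma_l|\le C\rho^l$. The matrix $\Sigma(w)$ is nonnegative on the unit circle, hence in the disc by the minimum principle for harmonic functions. For $|w|\le1$, $w\ne1$, put

$$A(w)=\frac{D(w)}{1-w}=\frac{J_{obs}}{1-w}+\Gamma(w).$$

We have $2\operatorname{Re}(1-w)^{-1}\ge1$, with equality on the circle. Therefore

$$A(w)+A(w)^*\ge J_c+\Sigma(w)\ge c_0I,\tag{3.6}$$

and the first inequality is an equality on the circle. It follows that $|D(w)^{-1}|\le2/(c_0|1-w|)$. Near $w=1$, we use instead $D(w)=J_{obs}+O(|1-w|)$ and Lemma 2.1(i). Thus $g=D^{-1}$ is bounded by $C$ on the closed disc. Since $D'$ is bounded on a larger disc, $g$ is analytic and bounded for $|w|\le1+c$. Cauchy's inequalities give $|g_j|\le C\rho^j$.

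The spectral density of $\{X^{(m)}\}$ is, by the equality in (3.6),

$$g\Sigma g^*=\frac{g^*}{1-w}+\frac{g}{1-\bar w}-gJ_cg^*.$$

Average this over the circle. In the first two terms, write $g=g(1)+\{g-g(1)\}$. The symmetric matrix $g(1)=J_{obs}^{-1}$ contributes $J_{obs}^{-1}$. The function

$$\frac{g(w)-g(1)}{1-\bar w}=w\,\frac{g(w)-g(1)}{w-1}$$

extends analytically to the disc and vanishes at $0$. It therefore has mean zero, as does its adjoint. Parseval's identity gives the equality in (3.2), and $g_0=J_c^{-1}$ gives the inequality.

**Step 2** The mean response of the sampler is linear to first order, although $P_\theta$ need not be differentiable in $\theta$. Put $F_{l,\theta}=(P_\theta-P)P^lS$.

**Lemma 3.1** *With $h=N^{1/2}(\theta-\theta_N)$,*

$$|kF_{l,\theta}-(\Gamma_l-\Gamma_{l+1})h|\le C\rho^lN^{-1/2}|h|^2.$$

*Proof.* Invariance of $k$ under $P$ and of $k_\theta$ under $P_\theta$ gives

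$$kF_{l,\theta}=(k_\theta-k)(I-P_\theta)P^lS=(k_\theta-k)(P^lS-P^{l+1}S)-(k_\theta-k)F_{l,\theta}.$$

Apply the second bound of Lemma 2.3(ii) to the first term. Apply the first bound to the second term, using $|F_{l,\theta}|_2\le\langle l\rangle\rho_0^l|\theta-\theta_N|$ from Lemma 2.2. $\square$

**Step 3** Put $u_m=|\theta^{(m)}-\theta_N|$. For a local sum $F$ of range $r$, define

$$\Delta_n(F)=F(z^{(n)})-P_{\theta^{(n-1)}}F(z^{(n-1)}),\qquad W_m(F)=\sum_{n=1}^m\Delta_n(P^{m-n}F).$$

The $\Delta_n$ are martingale differences, and Lemma 2.2 gives $\|W_m(F)\|_p\le\langle r\rangle|F|_2$. Telescoping yields

$$F(z^{(m)})=P^mF(z^{(0)})+W_m(F)+\sum_{n=0}^{m-1}(P_{\theta^{(n)}}-P)P^{m-n-1}F(z^{(n)}).\tag{3.7}$$

By Lemma 2.2(i)-(ii), we deduce that on every path, simultaneously for all $F$,

$$|F(z^{(m)})-kF-W_m(F)|\le\langle r\rangle N^{1/2}|F|_2\,v_m,\qquad v_m=\rho^m+\sum_{j=1}^m\rho^ju_{m-j}.\tag{3.8}$$

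We shall apply (3.8) to functions that depend on the random parameter, and so need the following chaining bound (van der Vaart and Wellner, 1996, Theorem 2.2.4). Let $Z_\theta$ be a continuous process on a subset of $\mathbb R^d$ of diameter $t$, with $\|Z_\theta-Z_{\theta'}\|_p\le\alpha|\theta-\theta'|$ for some $p>d$. Then $\|\sup|Z_\theta-Z_{\theta'}|\|_p\le C\alpha t$.

Now $F_{l,\theta_N}=0$ and $|F_{l,\theta}-F_{l,\theta'}|_2\le\langle l\rangle\rho_0^l|\theta-\theta'|$. Hence

$$\zeta_n(t)=\sup_{\theta\in G,\ |\theta-\theta_N|\le t}\Big\{|W_n(S_\theta-S)|+\sum_{l\ge0}\rho_0^{-l/2}|W_n(F_{l,\theta})|\Big\}$$

satisfies

$$\|\zeta_n(t)\|_p\le Ct\qquad(t>0,\ p<\infty).\tag{3.9}$$

**Lemma 3.2** *We have $Y^{(m)}=U^{(m)}+R^{(m)}$, where $U^{(m)}=\sum_{j=0}^mg_jW_{m-j}(S)$ and*

$$|R^{(m)}|\le CN^{1/2}\rho^m+C\sum_{j=0}^m\rho^j\{N^{1/2}u_{m-j}^2+\zeta_{m-j}(u_{m-j})\}.\tag{3.10}$$

*Moreover, there are a constant $C_1$ and variables $\eta_m$, with $\|\eta_m\|_p\le CN^{-1/2}$ for every $p$, such that*

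$$u_m\le C_1\Big(\rho^m+\sum_{j=1}^m\rho^ju_{m-j}^2\Big)+\eta_m.\tag{3.11}$$

*Proof.* Let $m\ge1$. If $\theta^{(m)}$ is interior to $G$, then $S_{\theta^{(m)}}(z^{(m)})=0$. Otherwise $u_m\ge c_0$. Since $|S_\theta|\le CN^{1/2}$, in both cases $S_{\theta^{(m)}}(z^{(m)})=O(N^{1/2}u_m^2)$. Apply (3.8) to $S_\theta-S$ at $\theta=\theta^{(m)}$, and expand $k(S_\theta-S)$ by Taylor's formula. This gives

$$S(z^{(m)})=J_cY^{(m)}+O\{N^{1/2}(u_m^2+u_mv_m)+\zeta_m(u_m)\}.$$

Similarly, (3.8) and Lemma 3.1 give

$$F_{l,\theta^{(n)}}(z^{(n)})=(\Gamma_l-\Gamma_{l+1})Y^{(n)}+\rho^l\,O\{N^{1/2}(u_n^2+u_nv_n)+\zeta_n(u_n)\}.$$

Insert both expansions in (3.7) with $F=S$. By the Cauchy-Schwarz inequality,

$$v_n^2\le C\Big(\rho^n+\sum_{j=1}^n\rho^ju_{n-j}^2\Big).\tag{3.12}$$

We obtain

$$J_cY^{(m)}=\sum_{l=0}^{m-1}(\Gamma_l-\Gamma_{l+1})Y^{(m-l-1)}+W_m(S)+e_m,$$

where $e_m$ is bounded as in (3.10), after increasing $\rho$. This also holds for $m=0$, with $e_0=J_cY^{(0)}$. Convolution with $\{g_j\}$ proves (3.10).

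To obtain (3.11), we must remove the term $u_m^2$ from the right-hand side. The point $\theta_N$ maximizes $k\ell(\theta,\cdot)$. So Lemma 2.1(iii) and (3.8) give, for $m\ge1$,

$$u_m\le Cv_m+CN^{-1/2}\{|W_m(S)|+\zeta_m(C_0)\}.$$

Since $u_m\le C_0$, the same bound holds for $u_m^2$ with $v_m^2$ in place of $v_m$. Substitute it in (3.10) and use (3.12), (3.9) with $t=C_0$, and $\|U^{(m)}\|_p\le C$. The case $m=0$ is trivial. $\square$

**Step 4** Inequality (3.11) is useful once the algorithm has spent some time near $\theta_N$.

**Lemma 3.3** *Let $\varepsilon>0$ and $n\ge1$. There is an integer $\tau$, independent of $N$, with the following property. For every starting point and every $p$, with probability at least $1-C_{\varepsilon,n,p}N^{-p}$, there are $n$ consecutive indices $m\le\tau$ at which $u_m\le\varepsilon$.*

*Proof.* Define a deterministic recursion by $\nu_0=\delta_{z^{(0)}}$, $\vartheta_0=\theta^{(0)}$ and

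$$\nu_{m+1}=\nu_mP_{\vartheta_m},\qquad\vartheta_{m+1}=\arg\max_{\theta\in G}\nu_{m+1}\ell(\theta,\cdot).$$

We first show by induction that

$$\|\theta^{(m)}-\vartheta_m\|_p\le C_{m,p}N^{-1/2}.\tag{3.13}$$

For $F$ of range 1, let $F_j=P_{\vartheta_j}\cdots P_{\vartheta_{m-1}}F$, so that $|F_j|_2\le|F|_2$. Then

$$F(z^{(m)})-\nu_mF=\sum_{j=1}^m\{\Delta_j(F_j)+(P_{\theta^{(j-1)}}-P_{\vartheta_{j-1}})F_j(z^{(j-1)})\}.$$

By Lemma 2.2 and the induction hypothesis, this has $L^p$ norm at most $C_{m,p}|F|_2$. By chaining, $\sup_\theta|S_\theta(z^{(m)})-\nu_mS_\theta|$ has $L^p$ norm at most $C_{m,p}$. Now (H4) and Lemma 2.1(iii) give (3.13).

Next, consider the free energy

$$\Phi(\nu,\theta)=\mathrm{KL}(\nu\,|\,k_\theta)+L(\theta_N)-L(\theta)\ge0.$$

Replacing $\nu$ by $\nu P_\theta$ does not increase it, since $k_\theta P_\theta=k_\theta$. Also $\Phi(\nu,\theta)-\Phi(\nu,\theta')=\nu\{\ell(\theta',\cdot)-\ell(\theta,\cdot)\}$. By (H4), each maximization therefore lowers $\Phi$ by at least $\frac12c_0N|\vartheta_{m+1}-\vartheta_m|^2$. Under (H3)(a), $\Phi(\nu_1,\vartheta_0)\le CN$, whence

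$$\sum_{m\ge0}|\vartheta_{m+1}-\vartheta_m|^2\le C.\tag{3.14}$$

Under (H3)(b), evaluate $\Phi$ along $\tilde\nu_m=k_{\vartheta_0}P_{\vartheta_0}\cdots P_{\vartheta_{m-1}}$ instead. Its initial value is at most $CN$. The integrals of $\ell(\theta',\cdot)-\ell(\theta,\cdot)$ under $\nu_m$ and $\tilde\nu_m$ differ by at most $CN\rho_0^m$. These errors are summable, so (3.14) holds again.

Fix $n'\ge n$ and $\delta>0$. By (3.14), one of the first $\lceil Cn'/\delta^2\rceil$ blocks of $n'$ increments has sum of squares at most $\delta^2/n'$. If this block starts at $a$, then $|\vartheta_{a+j}-\vartheta_a|\le\delta$ for $j\le n'$. Telescoping as in (3.7), with reference kernel $P_{\vartheta_a}$, gives

$$\sup_\theta|\nu_{a+n'}S_\theta-k_{\vartheta_a}S_\theta|\le CN^{1/2}(\rho^{n'}+\delta).$$

By Lemma 2.1(iii), $|\vartheta_{a+n'}-T_N(\vartheta_a)|\le C(\rho^{n'}+\delta)$. By (H5), the whole block lies within $C(\rho^{n'}+\delta)$ of $\theta_N$. Choose $n'$ and $\delta$ to make this less than $\varepsilon/2$, and conclude with (3.13) and Markov's inequality. $\square$

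**Step 5** We prove (ii). Fix $\rho$ and $C_1$ as in (3.11). Choose $\varepsilon$ and then $n$ so that

$$C_1\varepsilon\sum_{j\ge1}\rho^{j/2}\le\frac13,\qquad C_1\Big(\rho^n+C_0^2\sum_{j>n}\rho^j\Big)\le\frac\varepsilon3.$$

If $u_{m-1},\dots,u_{m-n}\le\varepsilon$ and $\eta_m\le\varepsilon/3$, then (3.11) gives $u_m\le\varepsilon$. For $m\ge\tau$, apply Lemma 3.3 to the Markov chain $(\theta^{(j)},z^{(j)})$ from time $m-\tau$, and take a union bound over $\eta_{m-\tau},\dots,\eta_m$. This shows that $\Pr(u_m>\varepsilon)\le CN^{-p}$ for every $p$.

Put $y_m=\|u_m\|_p$. For $m\ge\tau$, we now have $\|u_m^2\|_p\le\varepsilon y_m+CN^{-1/2}$. Bounding the first $\tau$ terms by constants, (3.11) becomes

$$y_m\le C_2(\rho^{m/2}+N^{-1/2})+C_1\varepsilon\sum_{j=1}^m\rho^jy_{m-j}.$$

By induction, $y_m\le2C_2(\rho^{m/2}+N^{-1/2})$. This is the first bound in (3.3), after renaming $\rho$.

Let $t_n=\rho^n+N^{-1/2}$. Using this bound with $p=8$, and (3.9) with $p=4$,

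$$\|\zeta_n(u_n)\|_2\le\|\zeta_n(t_n)\|_2+\sum_{j\ge0}\|\zeta_n(2^{j+1}t_n)\|_4\Pr(u_n>2^jt_n)^{1/4}\le Ct_n.$$

Also $\|u_n^2\|_2\le Ct_n^2$. Hence (3.10) yields

$$\|R^{(m)}\|_2\le C(N^{1/2}\rho^m+N^{-1/2}).\tag{3.15}$$

Since $EU^{(m)}=0$, the second bound in (3.3) follows.

**PART II**

Exchanging the sums in the definition of $U^{(m)}$ gives

$$U^{(m)}=\sum_{n=1}^m\Delta_n(H_{m-n}),\qquad H_j=\sum_{l=0}^jg_{j-l}P^lS.$$

Here $H_j$ has range $1+sj$ and $|H_j|_4\le C\rho^j$. Put $H_j=0$ for $j<0$, and $K=K_{\theta_N}$.

Let $\{\tilde z^{(m)}\}_{m\in\mathbb Z}$ be the stationary chain with kernel $P$. The sequence $\sum_jg_jS(\tilde z^{(m-j)})$ has the same covariances as $\{X^{(m)}\}$. It also has the martingale expansion above, with $n$ running from $-\infty$. Consequently

$$EX^{(m)}X^{(m')\top}=\sum_{n\in\mathbb Z}kK(H_{m-n},H_{m'-n}).\tag{3.16}$$

For the algorithm, Lemma 2.2(iv), (3.8) and (3.3) give

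$$E|K_{\theta^{(n)}}(F,F')(z^{(n)})-kK(F,F')|\le\langle r\rangle|F|_4|F'|_4(\rho^n+N^{-1/2}).\tag{3.17}$$

The martingale differences are orthogonal, and the terms $n\le0$ in (3.16) sum to $O(\rho^{m+m'})$. Thus, for $m\le m'$,

$$|EU^{(m)}U^{(m')\top}-EX^{(m)}X^{(m')\top}|\le C\rho^{m'-m}(\rho^m+N^{-1/2}).\tag{3.18}$$

Let $m_N$ be the first integer with $\rho^{m_N}\le1/N$, for the largest $\rho$ used in the proof. The variance bound in (iii) follows from (3.15) and (3.18).

To prove (3.4), write $\sum_jt_j\cdot U^{(m+j)}=\sum_{n=1}^{m+a}\Delta_n(F_n)$, where $F_n=\sum_jt_j\cdot H_{m+j-n}$. Put $\sigma_n^2=kK(F_n,F_n)$, and let $E_{n-1}$ denote expectation given the past at time $n-1$. Replacing one factor at a time,

$$\Big|Ee^{\mathrm i\sum_n\Delta_n(F_n)}-e^{-\sum_n\sigma_n^2/2}\Big|\le\sum_{n=1}^{m+a}E\big|E_{n-1}e^{\mathrm i\Delta_n(F_n)}-e^{-\sigma_n^2/2}\big|.$$

By Lemma 2.2(v) and (3.17), the $n$th term is at most $C'\rho^{m-n}(\rho^n+N^{-1/2})$. The sum is therefore $O(N^{-1/2})$ for $m\ge m_N$. By (3.16), $\sum_{n\ge1}\sigma_n^2$ differs from the variance of $\sum_jt_j\cdot X^{(j)}$ by $O(\rho^m)$. Together with (3.15), this proves (3.4).

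Finally, the autocovariances of $\{X^{(m)}\}$ decay geometrically, and their sum over all lags is $g(1)\Sigma(1)g(1)^\top$. By (3.18), the average $\bar U$ of $U^{(m_N+1)},\dots,U^{(m_N+M)}$ satisfies

$$M\,E\bar U\bar U^\top=J_{obs}^{-1}\Sigma(1)J_{obs}^{-1}+O(M^{-1}+N^{-1/2}).$$

The average of the corresponding $R^{(m)}$ has $L^2$ norm $O(N^{-1/2})$. The Cauchy-Schwarz inequality gives (3.5), and Theorem 1 is proved. $\square$

## 4 Gibbs versions of SEM

When $k_\theta$ is a Markov field on the graph, a *Gibbs sweep* redraws the classes of a proper coloring in turn from their full conditional laws. Under (H1), with a bounded number of colors, it satisfies (H2) once $b_i$ is replaced by a multiple of $\sum_{j\in B(i,1)}b_j$.

### 4.1 The forgetting assumption

**Theorem 2** *Assumption (H3) holds in each of the following cases, with constants that do not depend on $N$ or on the observations. The conditions are understood uniformly in $\theta\in G$.*

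*(a) The graph has no edges, and each site is updated by a kernel whose rows are at mutual total variation distance at most $\alpha<1$.*

*(b) The spaces are finite, the graph has the growth required in (H1), the sweep is a Gibbs sweep, and Dobrushin's condition $\max_i\sum_jc_{ij}\le\alpha<1$ holds. Here $c_{ij}$ is the largest change, in total variation, of the full conditional law of $z_i$ caused by changing $z_j$.*

*(c) The model is a finite hidden Markov chain with transition probabilities at least $\epsilon>0$ and arbitrary positive emission densities. The sweep is the even/odd Gibbs sweep.*

*(d) The hidden field is the ferromagnetic Ising model on a finite subset of $\mathbb Z^D$, with $0\le\beta\le\beta_1<\beta_c(D)$. The observations are conditionally independent, one per site, with arbitrary positive emission densities. The sweep is the even/odd Gibbs sweep.*

The proof is in the Appendix. Cases (c) and (d) do not require Dobrushin's condition.

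### 4.2 Asymptotic efficiency

We now check all the assumptions in one statistical model.

**Theorem 3** *Let the data come from a stationary finite hidden Markov chain with positive transition probabilities, univariate Gaussian emissions and nonsingular Fisher information $\mathcal I$ at the true value $\theta^*$. Use as parameters the logits of the rows and the natural parameters of the emissions. Let $G$ be a closed ball of sufficiently small fixed radius, centered at any consistent estimator.*

*For the even/odd Gibbs sweep, (H1)-(H5) hold with fixed constants, with probability tending to one. If $M\to\infty$ with $N$, then $N^{1/2}(\bar\theta-\theta^*)$ converges in distribution to $\mathcal N(0,\mathcal I^{-1})$.*

*Proof.* On a fixed compact ball around $\theta^*$, (H1) and (H2) hold with $b_i=C(1+x_i^2)$, by the ergodic theorem. Theorem 2(c) gives (H3).

Apart from the bounded contribution of the initial law, $-\nabla^2\ell$ is block diagonal. Each block is a uniformly positive matrix multiplied by a number of visits to one state. After a sweep, site $i$ is in any given state with probability at least $e^{-C(1+x_i^2)}$. The average of these bounds stays away from zero, which proves (H4) for large $N$.

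Bickel, Ritov and Rydén (1998) show that $N^{-1/2}\nabla L(\theta^*)\to\mathcal N(0,\mathcal I)$ in distribution and $-N^{-1}\nabla^2L(\theta^*)\to\mathcal I$ in probability. By Lemma 2.3(iii), $L/N$ is therefore strongly concave on a fixed ball around $\theta^*$, with probability tending to one. Taylor's formula then gives $N^{1/2}(\theta_N-\theta^*)\to\mathcal N(0,\mathcal I^{-1})$. Lemma 2.1(ii) gives (H5), and (3.5) concludes the proof. $\square$

### 4.3 The number of sweeps per iteration

**Corollary 4.1** *Assume (H1)-(H5), and perform a fixed number $n$ of sweeps per iteration. For a given total $nM$ of sweeps after burn-in, the leading term of (3.5) is smallest, in the matrix order, for $n=1$.*

*Proof.* The kernel $P_\theta^n$ also satisfies the assumptions, and its autocovariances are $\Gamma_{nl}$. Its long-run variance $\Sigma_n$ therefore satisfies

$$n\Sigma_n=\sum_{w^n=1}\Sigma(w)\ge\Sigma(1).\qquad\square$$

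The inequality is the familiar loss from thinning a Markov chain (MacEachern and Berliner, 1994). Theorem 1 shows that, to first order, updating the parameter after every sweep brings no compensating penalty.

## APPENDIX

**Proof of Lemma 2.1** (i) The EM inequality and strong concavity give

$$L(\theta_N)-L(\theta)\ge L(T_N\theta)-L(\theta)\ge\tfrac12c_0N|T_N\theta-\theta|^2\ge\tfrac12c_0^3N|\theta-\theta_N|^2.$$

Let $\theta\to\theta_N$.

(ii) Put $Q(\theta')=k_\theta\ell(\theta',\cdot)$, $u=|\theta-\theta_N|$ and $t=|T_N\theta-\theta|$. We have $\nabla Q(\theta)=\nabla L(\theta)=O(Nu)$, $\nabla^2Q=O(N)$ and $\nabla Q(T_N\theta)\cdot(\theta_N-T_N\theta)\le0$. Hence

$$c_0Nu^2\le\nabla L(\theta)\cdot(\theta_N-\theta)\le CNut+CNt(u+t),$$

which forces $t\ge cu$.

(iii) By strong concavity and the two first-order conditions,

$$c_0N|\vartheta'-\vartheta|^2\le\{\nabla Q(\vartheta)-\nabla Q(\vartheta')\}\cdot(\vartheta'-\vartheta)\le\{\nabla Q'(\vartheta')-\nabla Q(\vartheta')\}\cdot(\vartheta'-\vartheta).\qquad\square$$

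**Proof of Lemma 2.2** Put $a_i=\operatorname{osc}f_i$, so that $\sum a_i^2=|F|_2^2$ and $\sum a_i^4=|F|_4^4/N$. Realize the sweeps with independent uniform variables, one per site and round. After $l$ sweeps, the value of $f_i$ depends only on the uniforms and the initial coordinates in $B(i,r+sl)$. Note also that summing a sequence over balls of radius $O(r)$ multiplies its $\ell^q$ norms by at most $\langle r\rangle$.

(i) This follows from locality and (2.1).

(ii) Couple the two sweeps update by update. This gives

$$\sup|(P_\theta-P_{\theta'})f_i|\le s|\theta-\theta'|\,a_i\sum_{j\in B(i,r+s)}b_j.\tag{A.1}$$

Both bounds follow by Hölder's inequality.

(iii) Partition the sites into $\langle r\rangle$ classes within which distances exceed $2r+2s$. The terms of one class are independent, and Hoeffding's inequality applies to each class.

(iv) The $i$th term of $K_\theta$ is $\sum_{j\in B(i,2r+2s)}\operatorname{Cov}(f_i,f_j')$. Each covariance is bounded by $a_ia_j'$. By the coupling used for (A.1), it is Lipschitz in $\theta$ with constant $Ca_ia'_j\sum_{j'\in B(i,3r+3s)}b_{j'}$. Apply Hölder's inequality.

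(v) We use the method of Stein and Tikhomirov (Tikhomirov, 1980). Write $\Delta=\sum_i\delta_i$, where $\delta_i$ is the centered $f_i(z')$, and put $\Lambda_i=\sum_{j\in B(i,2r+2s)}\delta_j$. Then $\delta_i$ is independent of $\Delta-\Lambda_i$. For $\phi(t)=Ee^{\mathrm it\Delta}$ and $0\le t\le1$,

$$\phi'(t)=\mathrm i\sum_iE\{\delta_ie^{\mathrm it\Delta}(1-e^{-\mathrm it\Lambda_i})\}=-tE\Big\{e^{\mathrm it\Delta}\sum_i\delta_i\Lambda_i\Big\}+O\Big(\langle r\rangle\sum_ia_i^3\Big).$$

The sum $\sum_i\delta_i\Lambda_i$ has mean $\sigma^2=K_\theta(F,F)(z)$ and, by finite dependence, variance at most $\langle r\rangle\sum a_i^4$. Hence

$$|\phi'(t)+\sigma^2t\phi(t)|\le\langle r\rangle N^{-1/2}(|F|_4^2+|F|_4^3).$$

Multiply by $e^{\sigma^2(t^2-1)/2}\le1$ and integrate over $[0,1]$. $\square$

**Proof of Lemma 2.3** (i) Suppose that $f$ depends on $B(i,r)$ and $f'$ on sites outside $B(i,r+2sl)$. They are independent under $P_\theta^l(z,\cdot)$. By invariance,

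$$|\operatorname{Cov}_{k_\theta}(f,f')|=|\operatorname{Cov}_{k_\theta}(P^l_\theta f,P_\theta^lf')|\le\langle r\rangle\rho_0^l\operatorname{osc}f\operatorname{osc}f'.$$

Put $\gamma(t)=\langle r\rangle\min\{1,\rho_0^{(t-2r)/2s}\}$. Two terms whose centers are at distance $t$ thus have covariance at most $\gamma(t)$ times the product of their oscillations.

Among three centers of diameter $t$, one is at distance at least $t/2$ from both others. The third centered moment is the covariance of that term with the product of the other two centered terms. It is therefore at most $2\gamma(t/2)$ times the product of the three oscillations.

By polynomial growth, in both cases these coefficients sum to at most $\langle r\rangle$ when any one center is fixed. Hölder's inequality gives (i).

(ii) Let $\theta_t=\theta+t(\theta'-\theta)$ and $B_t=h\cdot S_{\theta_t}$. Then $|B_t|_4\le C|h|$ and $|\dot B_t|_2\le CN^{-1/2}|h|^2$. The first derivative of $k_{\theta_t}F$ is $\operatorname{Cov}(F,B_t)$. The second is $\operatorname{Cov}(F,\dot B_t)$ plus the third centered moment of $(F,B_t,B_t)$. Apply (i).

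(iii) The third derivative of $L(\theta_t)$ is the third centered moment of $B_t$, plus $3\operatorname{Cov}(B_t,\dot B_t)+k_{\theta_t}\ddot B_t$. Each term is $O(N|\theta'-\theta|^3)$. $\square$

**Proof of Theorem 2** In cases (a) and (b), couple each update of two copies optimally. The largest probability of disagreement at a site is multiplied by at most $\alpha$ per sweep, even if $\theta$ changes between sweeps. A union bound over the ball proves (2.1) and (H3)(b).

In cases (c) and (d), $k_\theta$ is a product law $\bigotimes\mu_i$, which contains the observations, modified by bounded nearest-neighbor interactions. Each full conditional law has a density between $c$ and $C$ with respect to $\mu_i$. On a set of $n$ sites with any boundary condition, the law after one sweep therefore has density at most $C^n$ with respect to the invariant law. This proves (H3)(a). It remains to prove (2.1).

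*Case (c).* Fix an interval of $n$ sites with a boundary condition, and let $\pi$ be the corresponding conditional law. For a law $\nu$ and a set $A$ of sites, let $\mathcal H_A$ be the relative entropy of the marginal of $\nu$ on $A$ with respect to that of $\pi$. Let $\mathcal H=\mathrm{KL}(\nu\,|\,\pi)$. We claim that, for some $\gamma>0$ depending only on $\epsilon$,

$$\mathcal H_{even}+\mathcal H_{odd}\le(2-\gamma)\mathcal H.\tag{A.2}$$

This is an even/odd factorization in the sense of Caputo and Parisi (2021). We prove it directly, to obtain uniformity in the observations.

First, suppose that the reference law of a pair has a density with respect to a product law whose maximum is at most $\Lambda$ times its minimum. Then

$$\mathcal H_1+\mathcal H_2\le(2-1/\Lambda)\mathcal H.\tag{A.3}$$

Indeed, (A.3) says that the entropy of a density $f$ is at most $\Lambda$ times the sum of its two mean conditional entropies. For a product law, this is subadditivity. Each of the three entropies is an infimum of $\int\{f\log(f/t)-f+t\}$, over constants $t$ or over functions $t$ of one coordinate. The integrand is nonnegative, so comparing the two reference laws proves (A.3) (Holley and Stroock, 1987). By the chain rule and convexity, (A.3) extends with the same constant to products of independent pairs.

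Under $\pi$, read in either direction, the sites form a Markov chain. Each transition has a density between $\epsilon$ and $1/\epsilon$ with respect to a law that does not depend on the current state. Hence the ratios between rows of its $q$-step transitions are $1+O((1-\epsilon)^q)$.

Put $y_j=z_{jq}$. Fix $q$ so large that, given $y_1,\dots,y_{j-2}$, the pair $(y_{j-1},y_j)$ satisfies (A.3) with $\Lambda=4/3$. Let $a_j$ be the mean conditional relative entropy of $y_j$ given $y_1,\dots,y_{j-1}$, with $a_0=0$. Let $a_j'$ be the same quantity given $y_1,\dots,y_{j-2}$. Then

$$a_{j-1}+a_j'\le\tfrac54(a_{j-1}+a_j),\qquad\text{so that}\qquad\sum_ja_j'\le\tfrac32\sum_ja_j\le\tfrac32\mathcal H.$$

By the chain rule and convexity, $\sum_ja'_j$ bounds the sum of the entropies of the two sets $\{q,3q,\dots\}$ and $\{2q,4q,\dots\}$. One of them, say $A$, therefore has $\mathcal H_A\le\frac34\mathcal H$.

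Given $z_A$, the law $\pi$ is a product over intervals shorter than $2q$. The even and odd parts of each interval satisfy (A.3) with $\Lambda=\epsilon^{-2q}$. Hence

$$\tfrac14\mathcal H\le\mathcal H-\mathcal H_A\le\epsilon^{-2q}(2\mathcal H-\mathcal H_{A\cup even}-\mathcal H_{A\cup odd})\le\epsilon^{-2q}(2\mathcal H-\mathcal H_{even}-\mathcal H_{odd}).$$

This proves (A.2).

After the even sites have been redrawn, $\mathcal H=\mathcal H_{odd}$, and so $\mathcal H_{even}\le(1-\gamma)\mathcal H$. Redrawing the odd sites reduces $\mathcal H$ to $\mathcal H_{even}$. Thus $\mathcal H\le Cn(1-\gamma)^{l-1}$ after $l\ge1$ sweeps.

If $f$ depends on $B(i,r)$, then $P_\theta^lf(z)$ can be computed with the sites outside $B(i,r+2l)$ frozen. By Pinsker's inequality, it lies within $C(r+l)^{1/2}(1-\gamma)^{l/2}\operatorname{osc}f$ of $\pi f$. By the lower bound on the transitions, changing the boundary condition changes $\pi f$ by at most $2(1-\epsilon)^{2l}\operatorname{osc}f$. This proves (2.1).

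*Case (d).* The conditional law is an Ising model with site-dependent fields. Let $k_B^\pm$ be its law on $B=B(i,R)$ with $\pm$ boundary condition. Ding, Song and Sun (2023) prove that $k_B^+z_i-k_B^-z_i$ is largest when all the fields vanish. In zero field and below $\beta_c$, this difference decays exponentially in $R$ (Aizenman, Barsky and Fernández, 1987; see Duminil-Copin, Raoufi and Tassion, 2019, for the finite-volume form). By Griffiths' inequalities, the bound is uniform over subgraphs and over $\beta\le\beta_1$. So

$$k_B^+z_i-k_B^-z_i\le Ce^{-cR}.\tag{A.4}$$

We now follow the argument of Martinelli and Olivieri (1994). Couple all starting points monotonically. Let $\psi(l)$ be the supremum, over sites, domains, fields and $\beta\le\beta_1$, of the probability that the copies started from all $+$ and all $-$ differ at that site after $l$ sweeps. Then $\psi$ is nonincreasing, and

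$$\operatorname{osc}P_\theta^lf\le|B(i,r)|\,\psi(l)\operatorname{osc}f.$$

Let $P_B^\pm$ be the sweeps on $B$ with $\pm$ boundary condition. They forget their starting point in one sweep with probability at least $c^{|B|}$, and they bound the full dynamics from above and below. With (A.4), this shows that $\psi(l)\to0$.

At time $l$, with probability at least $1-|B|\psi(l)$, both extreme copies agree on $B$ with a stationary copy. The contribution of this event to the mean difference at site $i$ at time $2l$ is at most

$$k_\theta\{(P_B^+)^lz_i-(P_B^-)^lz_i\}\le k_B^+z_i-k_B^-z_i.$$

The last inequality holds because the marginal of $k_\theta$ on $B$ lies stochastically between $k_B^-$ and $k_B^+$. The complementary event contributes at most $2|B|\psi(l)^2$. Hence

$$\psi(2l)\le CR^D\psi(l)^2+Ce^{-cR}.$$

Take $R$ to be a large multiple of $\log\{1/\psi(l)\}$. Then $\chi_j=-\log\psi(2^jl_0)$ satisfies $\chi_{j+1}\ge2\chi_j-D\log\chi_j-C$. For $l_0$ large enough, this implies $\chi_j\ge2^j$ for all $j$. So $\psi$ decays exponentially, which proves (2.1). $\square$
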